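\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\def\<{\langle}
\def\>{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\key}{\mathsf{key}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\hth}{\hat{\boldsymbol{\theta}}}
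\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\hxi}{\hat{\boldsymbol{\xi}}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bP}{\boldsymbol{P}}

\title{The Computational Value of Discarded Samples\\ in Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
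Suppose that $n$ samples are reduced to their sufficient statistic, but $m$ of them are also kept. How much are the discarded samples worth to a polynomial-time estimator? We answer this question for the anti-ferromagnetic Ising model on a known $k$-regular graph with $p$ vertices and unknown bounded fields. The minimax squared error is of order $p/n$, and up to the tree uniqueness threshold it is attained in polynomial time from the statistic alone. We prove that beyond the threshold the best worst-case error in polynomial time is of order $p/m$, which is what the $m$ samples give by themselves. This holds under the cryptographic SXDH assumption, when the bound on the fields is a large enough constant and $m,n$ are polynomially related to $p$. Assuming only $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we obtain the weaker lower bound $p/m^{2+\eps}$ for infinitely many $p$. Both lower bounds extend to unknown couplings.
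\end{abstract}

\section{Introduction}

A sufficient statistic is meant to stand in for the data. Montanari \cite{Mon15} and Bresler, Gamarnik and Shah \cite{BGS14} showed that it may fail to do so when computation is limited. There are exponential families whose parameters are easy to estimate from samples, and $\mathrm{NP}$-hard to estimate from the sufficient statistic.

These results compare keeping every sample with keeping none. An obvious compromise is to store the statistic of the whole dataset together with a small subsample. One would hope that the subsample makes the computation feasible while the statistic supplies the accuracy. We show that this can fail completely. Under a standard cryptographic assumption, \emph{the worst-case error achievable in polynomial time is determined, up to a constant factor, by the number of samples that were kept}, for Ising models beyond the uniqueness threshold.

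Here is the setting. Fix $k\ge 3$ and $\beta>0$. For a known simple $k$-regular graph $G=([p],E)$, consider the family on $\{\pm1\}^p$
\begin{align}
\mu_{G,\bth}(\bx)=\frac{1}{Z_G(\bth)}\exp\Big\{-\beta\sum_{(i,j)\in E}x_ix_j+\<\bth,\bPhi(\bx)\>\Big\}\,,\qquad \bth\in\Theta\,.\label{eq:model}
\end{align}
The basic case is $\bPhi(\bx)=\bx$ and $\Theta=[-B,B]^p$. Independent samples $\bX_1,\dots,\bX_n\sim\mu_{G,\bth}$ are drawn, and the statistician receives
\begin{align}
\bX_1,\dots,\bX_m\qquad\text{and}\qquad \bT=\sum_{\ell=1}^n\bPhi(\bX_\ell)\,.\label{eq:data}
\end{align}
Let $\beta_c=\mathrm{atanh}(1/(k-1))$ be the uniqueness threshold of the $k$-regular tree. In the basic case, the minimax value of $\E\|\hth-\bth\|_2^2$ has the following order.
\begin{center}
\begin{tabular}{l|cc}
 & $\beta\le\beta_c$ & $\beta>\beta_c$\\\hline
all estimators & $p/n$ & $p/n$\\
polynomial-time estimators & $p/n$ & $p/m$
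\end{tabular}
\end{center}
Our main result is the lower bound in the last entry. It assumes SXDH (Assumption \ref{ass:sxdh}), a large enough constant $B$, and $p^{\delta}\le m\le n\le p^K$ for arbitrary constants $\delta,K>0$. For instance, a polynomial-time estimator holding $p^{10}$ samples gains at most a constant factor in worst-case error from the exact sufficient statistic of $p^{100}$ more.

\subsection{Why a subsample might have been enough}

The reductions in \cite{Mon15,BGS14} query the estimator at mean vectors for which they cannot produce samples, so they say nothing about the data (\ref{eq:data}). Samples also remove the usual obstacles to likelihood computations. They give a pilot estimate close to $\bth$. They reveal every phase of appreciable weight, and a Markov chain started from them is already in equilibrium. If there are few phases and the chain mixes within each, only the weights of the phases remain uncertain, and this affects only a few directions in parameter space.

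A lower bound of order $p/m$ requires a constant fraction of all directions to remain uncertain. To see how this can happen, imagine that the density had an extra factor $1+\gamma\<\bsig,\bchi\>$. Here $\bchi$ is a vector of $r\asymp p$ further features, $\bsig\in\{\pm1\}^r$ is unknown, and $\gamma\asymp m^{-1/2}$. A change of $\bsig$ could be offset by a change of $\bth$ that restores the mean of $\bPhi$. Only the retained samples could then tell the two apart.

The model (\ref{eq:model}) has no such nuisance parameter. We construct graphs in which one appears to be present: $\bsig$ is determined by $G$, but it looks random to every efficient observer. The main difficulties are to keep $\bsig$ hidden from an observer who sees samples, to hide order $p$ signs in a graph with $p$ vertices, and to do so at every $\beta>\beta_c$.

\subsection{Some examples}

Our lower bounds cover two instances of (\ref{eq:model}), with a single proof.

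\medskip
\noindent{\bf Unknown magnetic fields.} Here $\bPhi(\bx)=\bx$ and $\Theta=[-B,B]^p$. Apart from the coding of the spins and the bound on the fields, this is the anti-ferromagnetic model of \cite{Mon15}.

\medskip
\noindent{\bf Unknown fields and couplings.} Here $\bPhi(\bx)=\big((x_i)_{i\in[p]},(x_ix_j)_{(i,j)\in E}\big)$ and $\Theta=[-B,B]^p\times[-B',B']^E$, for any fixed $B'>0$. This is the inverse Ising problem on a known graph. The statistic now contains the empirical correlations along all edges, and the loss includes the couplings.

\subsection{Paper outline}

Section \ref{sec:main} states the results and derives the lower bounds from three propositions. Section \ref{sec:construction} proves the two that construct the hard instances. Section \ref{sec:discussion} discusses earlier work and the origin of our tools. The third proposition and the upper bounds are proved in Appendix \ref{app:simple}, and a gadget lemma in Appendix \ref{app:gadget}.

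\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and use boldface for real vectors and matrices. The letters $c,C$ denote positive constants that may change from line to line. These constants, and those implicit in $O(\cdot)$, may depend on $k,\beta,B$ and on the groups in Assumption \ref{ass:sxdh}. They never depend on the estimator or on $\delta,K$.

The constructions have a size parameter $L$. A quantity is \emph{negligible} if it is $L^{-\omega(1)}$. A procedure is \emph{efficient} if it is computed, up to negligible error, by circuits of size polynomial in $L$. These circuits may read a random string whose law is arbitrary but independent of the input. Such a string gives no advantage in distinguishing two distributions, since it can be fixed to its best value. Real constants are hard-wired to $L$ bits.

\section{Computational hardness of estimation from partially reduced data}\label{sec:main}

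\begin{definition}
An \emph{estimator} is a possibly randomized function $\hth$ of $G$, $m$, $n$ and the data (\ref{eq:data}). It is \emph{polynomial} if it runs in time polynomial in $p$ and $n$. Its risk is
\[
R(\hth;p,m,n)=\sup_{G,\;\bth\in\Theta}\E\|\hth-\bth\|_2^2\,,
\]
where $G$ ranges over simple $k$-regular graphs on $[p]$. In statements about the risk, $p>k$ is even.
\end{definition}

We use the symmetric external Diffie--Hellman assumption in its usual non-uniform form. It is a standard hypothesis of pairing-based cryptography \cite{GS12}.

\begin{assumption}[SXDH]\label{ass:sxdh}
In time polynomial in $L$ one can generate groups $\GG_1,\GG_2,\GG_T$ of prime order $q>2^L$, generators of $\GG_1,\GG_2$, and a non-degenerate bilinear map $\GG_1\times\GG_2\to\GG_T$. Elements have unique encodings, and membership, the group operations and the bilinear map are computable in polynomial time. Write $[x]_i$ for $x$ times the generator of $\GG_i$. For $i=1,2$ and uniform $x,y,z\in\F_q$, polynomial-size circuits that are given the groups distinguish $([x]_i,[y]_i,[xy]_i)$ from $([x]_i,[y]_i,[z]_i)$ only with negligible advantage.
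\end{assumption}

\begin{theorem}\label{thm:main}
Assume SXDH, and let $k\ge3$, $\beta>\beta_c$. There are constants $B_0,c>0$ such that the following holds in both examples when $B\ge B_0$. For every polynomial estimator, all $\delta,K>0$, all sufficiently large $p$, and all $p^\delta\le m\le n\le p^K$,
\[
R(\hth;p,m,n)\ge \frac{c\,p}{m}\,.
\]
\end{theorem}

The matching bounds follow from standard arguments. For algorithmic statements we take $\beta$ and $B$ to be efficiently computable numbers.

\begin{proposition}\label{prop:upper}
Consider the model with unknown fields, with $B\ge1$ and $1\le m\le n$.
\begin{enumerate}
\item[(a)] Every estimator has risk at least $cp/n$.
\item[(b)] Some estimator that uses only $\bT$ has risk at most $Cp/n$. If $\beta\le\beta_c$, it can be taken to be polynomial.
\item[(c)] For every $\beta$, some polynomial estimator that ignores $\bT$ has risk at most $Cp/m$.
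\end{enumerate}
\end{proposition}

\begin{corollary}
Assume SXDH. Consider the model with unknown fields, with $B$ a large enough constant and $p^\delta\le m\le n\le p^K$. The optimal risk of polynomial estimators is of order $p/n$ if $\beta\le\beta_c$, and of order $p/m$ if $\beta>\beta_c$.
\end{corollary}

A worst-case assumption already gives a lower bound that does not decrease with $n$, although with a worse power of $m$.

\begin{theorem}\label{thm:np}
Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $k\ge3$, $\beta>\beta_c$. There is $B_0$ such that the following holds in both examples when $B\ge B_0$. For every polynomial estimator, all $\eps,\delta,K>0$, and all sequences $p^\delta\le m(p)\le n(p)\le p^K$, we have $R(\hth;p,m,n)\ge p\,m^{-2-\eps}$ for infinitely many $p$.
\end{theorem}

\begin{remark}
The estimator receives the exact integer vector $\bT$ computed from samples of the model. There is no rounding, adversarial perturbation or misspecification. Both theorems also hold for estimators given by polynomial-size circuits.
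\end{remark}

The proofs rest on three propositions. Call a law on $\{\pm1\}^p$ \emph{diffuse} if each spin, given all the others, takes each value with probability at least a fixed constant $c_*>0$. Mixtures of diffuse laws are diffuse. So are their tilts by $e^{\<\bxi,\bPhi\>}$ with $\|\bxi\|_1\le1$, after decreasing $c_*$. The first proposition says that a sum cannot separate two nearby diffuse laws with the same mean, however many terms it has.

\begin{proposition}\label{prop:sum}
Let $P,P'$ be diffuse laws on $\{\pm1\}^p$. The following hold with constants depending only on $k$ and $c_*$.
\begin{enumerate}
\item[(a)] $\Cov_P(\bPhi)\succeq (c/p)\,\id$.
\item[(b)] Suppose $\E_P\bPhi=\E_{P'}\bPhi$. Then for every $N$, the laws of $\sum_{\ell\le N}\bPhi(\bX_\ell)$ under $P^{\otimes N}$ and $P'^{\otimes N}$ are at total variation distance at most $Cp^2\|P-P'\|_1$.
\end{enumerate}
\end{proposition}

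The second proposition embeds the uniform law on the inputs accepted by a circuit in an Ising model. Fix an integer $c_0\ge2$ and set
\[
d=2c_0+1\,,\qquad r=L^d\,.
\]
The circuit has a distinguished array of $dL$ inputs $\bs=(s_{j,i})\in\{\pm1\}^{[d]\times[L]}$, called \emph{labels}. For $A=(i_1,\dots,i_d)\in[L]^d$ let $s_A=\prod_{j=1}^d s_{j,i_j}$, and let $\bchi(\bs)=(s_A)_A\in\{\pm1\}^r$. When $\bs$ is uniform, these $r$ parities are centered and orthonormal.

\begin{proposition}\label{prop:embed}
Let $\beta>\beta_c$ and let $L$ be large. Let $\sC(\key;\bs,\bu)$ be a Boolean circuit with at most $L^{c_0}$ gates and inputs. For each value of $\key$ there are a simple $k$-regular graph $G$ on $O(r)$ vertices, a parameter $\bth^0$, and a random map $\Sim$ from inputs $(\bs,\bu)$ to spin configurations, with the following properties.
\begin{enumerate}
\item[{\sf E1.}] $G$, $\bth^0$ and $\Sim$ are efficiently computable from $\key$. The fields in $\bth^0$ are bounded by a constant, and its edge coordinates, if present, vanish.
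\item[{\sf E2.}] If $S_{\key}=\{(\bs,\bu):\sC\text{ accepts}\}$ is nonempty and $\bY$ is uniform on it, then the law of $\Sim(\bY)$ is within $e^{-L}$ of $\mu_{G,\bth^0}$ in total variation.
\item[{\sf E3.}] For every input, $\bX=\Sim(\bs,\bu)$ has a diffuse law.
\item[{\sf E4.}] There are distinct vertices $i(A)$ with $X_{i(A)}=s_A\zeta_A$. The joint law of the signs $(\zeta_A)$ does not depend on the input, and $\E\zeta_A\ge c$.
\item[{\sf E5.}] The coordinates of $\bPhi$ are partitioned into a set $\cJ_{\rm core}$ of size $o(r)$, a set $\cJ_0$, and sets $\cJ_A$ of bounded size. For $\alpha\in\cJ_0$, the mean $\E\Phi_\alpha(\bX)$ depends on the input through a single label. For $\alpha\in\cJ_A$, it depends only on the $d$ labels that appear in $s_A$.
\end{enumerate}
\end{proposition}

The third proposition provides circuits whose labels carry a hidden bias. For an integer $1\le\nu\le L$ and $\bsig\in\{\pm1\}^r$, define
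\begin{align}
\gamma=2^{-\nu}/r\,,\qquad w_{\bsig}(\bs)=2^{-dL}\big(1+\gamma\<\bsig,\bchi(\bs)\>\big)\,.\label{eq:w}
\end{align}

\begin{proposition}\label{prop:hidden}
Assume SXDH. For a suitable constant $c_0$, all large $L$ and all $1\le \nu\le L$, there are a circuit $\sC$ as in Proposition \ref{prop:embed} and two experiments. Each draws a pair $(\bsig,\key)$ and then conditionally i.i.d.\ inputs $\bY_1,\bY_2,\dots$.
\begin{itemize}
\item In the \emph{real} experiment, the $\bY_\ell$ are uniform on $S_{\key}$.
\item In the \emph{ideal} experiment, $\bsig$ is uniform on $\{\pm1\}^r$ and independent of $\key$. Each $\bY_\ell=(\bs,\bu)$ has $\bs\sim w_{\bsig}$, and the law of $\bu$ given $(\bsig,\key,\bs)$ does not depend on $\bsig$.
\end{itemize}
For $J$ polynomial in $L$, polynomial-size circuits distinguish the two laws of $(\bsig,\key,\bY_1,\dots,\bY_J)$ only with negligible advantage.
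\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We will prove the following statement about a single block.
\begin{quote}
$(*)$ Fix $K'$. For all large $L$ and all $r^{11}\le m\le n\le L^{K'}$, there is a prior on instances $(G,\bth)$ with $O(r)$ vertices under which every circuit of size $L^{K'}$ has mean squared error at least $cr/m$.
\end{quote}

To deduce the theorem, take $L=\lfloor p^{\min(\delta,1)/(11d)}\rfloor$, so that $r^{11}\le\min(m,p)$. Pad each block to a common even size $p_0=O(r)$ by adding a disjoint $k$-regular graph with zero parameters. Take $\lfloor(p-k-1)/p_0\rfloor$ independent padded blocks, and pad once more to reach $p$ vertices. Consider the error on one block. Hard-wire the other blocks with their data, the data for each possible padding graph, and the coins of the estimator. This leaves a circuit of size $L^{K'}$, for a constant $K'$. By $(*)$, each block contributes at least $cr/m$ to the Bayes risk, and the total is at least $cp/m$.

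To prove $(*)$, choose $\nu$ so that
\begin{align}
\frac{1}{20\sqrt m}<\gamma\le\frac{1}{10\sqrt m}\,.\label{eq:gamma}
\end{align}
In particular $\gamma r^5=o(1)$. Apply Proposition \ref{prop:embed} to the circuit of Proposition \ref{prop:hidden}.

In Steps 1--3 we work in the ideal experiment, conditionally on $\key$. Let $Q$ be the law of $(\bs,\bX)$ when $\bs$ is uniform, $\bu$ has its ideal conditional law, and $\bX=\Sim(\bs,\bu)$. Define
\[
Q_{\bsig,\bxi}(\bs,\bx)\propto Q(\bs,\bx)\big(1+\gamma\<\bsig,\bchi(\bs)\>\big)e^{\<\bxi,\bPhi(\bx)\>}\,.
\]
Applying $\Sim$ to the ideal inputs $\bY_\ell$ produces samples from $Q_{\bsig,\mathbf 0}$. Set
\[
\btau=\E_Q\bPhi\,,\qquad \bSig=\Cov_Q(\bPhi)\,,\qquad \bV=\E_Q\{\bPhi\bchi^{\sT}\}\,,\qquad \bM=\bSig^{-1}\bV\,.
\]
By {\sf E3} and Proposition \ref{prop:sum}(a), $\bSig\succeq(c/r)\id$. Column $A$ of $\bM$ contains the coefficients of the least squares regression of $s_A$ on $\bPhi$.

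\medskip
\noindent{\bf Step 1: most singular values of $\bM$ are bounded below.}
By {\sf E5} and the uniformity of $\bs$, we have $V_{\alpha,A}=0$ unless $\alpha\in\cJ_{\rm core}\cup\cJ_A$. Let $\mathcal Z\subseteq\mathbb R^r$ be the space of vectors $\bz$ for which $\bV\bz$ vanishes on $\cJ_{\rm core}$. It has codimension $o(r)$, and $\|\bV\bz\|_2\le C\|\bz\|_2$ on $\mathcal Z$.

Given $\bz\neq\mathbf 0$, let $\bv$ have entry $z_A$ at the coordinate $x_{i(A)}$ and zeros elsewhere. By {\sf E4}, the spins $X_{i(A)}$ are centered and orthonormal under $Q$. Thus $\<\bv,\bSig\bv\>=\|\bz\|_2^2$, and also $\<\bv,\bV\bz\>=\sum_Az_A^2\,\E\zeta_A\ge c\|\bz\|_2^2$. By Cauchy--Schwarz,
\[
\<\bM\bz,\bV\bz\>=\<\bV\bz,\bSig^{-1}\bV\bz\>\ge\frac{\<\bv,\bV\bz\>^2}{\<\bv,\bSig\bv\>}\ge c\|\bz\|_2^2\,.
\]
Hence $\|\bM\bz\|_2\ge c\|\bz\|_2$ on $\mathcal Z$. By the Courant--Fischer theorem, there is an orthogonal projector $\bP$ with
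\begin{align}
\bM^{\sT}\bM\succeq c\,\bP\,,\qquad \tr(\id-\bP)=o(r)\,.\label{eq:sv}
\end{align}

\noindent{\bf Step 2: restoring the mean.}
Let $\mathcal B=\{\bxi:\|\bxi\|_2\le1/r\}$. For large $L$ we have $\|\bxi\|_1\le1$ on $\mathcal B$. The convex function
\[
\Lambda_{\bsig}(\bxi)=\log\E_{Q_{\bsig,\mathbf 0}}e^{\<\bxi,\bPhi-\btau\>}
\]
has gradient $\E_{Q_{\bsig,\bxi}}\bPhi-\btau$. On $\mathcal B$ its Hessian lies between $(c/r)\id$ and $Cr\,\id$, by Proposition \ref{prop:sum}(a).

Regression does not increase variance, so $\<\bM\bsig,\bSig\bM\bsig\>\le\Var_Q\<\bsig,\bchi\>=r$. Therefore $\|\bM\bsig\|_2\le Cr$ and $\|\bM\bsig\|_1\le Cr^{3/2}$. Whenever $\|\bxi\|_1\le C\gamma r^{3/2}$, Taylor expansion gives, uniformly in $(\bs,\bx)$,
\begin{align}
\frac{\mathrm dQ_{\bsig,\bxi}}{\mathrm dQ}=1+\gamma\<\bsig,\bchi\>+\<\bxi,\bPhi-\btau\>+O(\gamma^2r^3)\,.\label{eq:taylor}
\end{align}
So the gradient of $\Lambda_{\bsig}$ is $\gamma\bV\bsig+\bSig\bxi$, up to an error of norm $O(\gamma^2r^{7/2})$. The main term vanishes at $\bxi=-\gamma\bM\bsig$. By strong convexity, $\Lambda_{\bsig}$ has its minimizer $\bxi(\bsig)$ in the interior of $\mathcal B$, and
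\begin{align}
\|\bxi(\bsig)+\gamma\bM\bsig\|_2=O(\gamma^2r^{9/2})=o(\gamma)\,.\label{eq:xi}
\end{align}
Write $Q_{\bsig}=Q_{\bsig,\bxi(\bsig)}$. Under every $Q_{\bsig}$, the mean of $\bPhi$ is exactly $\btau$. By (\ref{eq:taylor}) and (\ref{eq:xi}),
\begin{align}
\frac{\mathrm dQ_{\bsig}}{\mathrm dQ}=1+\gamma\<\bsig,\bff\>+O(\gamma^2r^5)\,,\qquad \bff=\bchi-\bM^{\sT}(\bPhi-\btau)\,.\label{eq:density}
\end{align}
This density is $1+o(1)$ uniformly, and its error term is $o(\gamma)$. Each $f_A$ is a regression residual, so $\E_Qf_A^2\le1$.

\medskip
\noindent{\bf Step 3: the lower bound in the ideal experiment.}
Suppose that the data (\ref{eq:data}) are drawn from $Q_{\bsig}$, with $\bsig$ uniform. Let $\bsig,\bsig'$ differ in one coordinate. By (\ref{eq:density}), the chi-square divergence between $Q_{\bsig}$ and $Q_{\bsig'}$ is at most $5\gamma^2$, and so is the Kullback--Leibler divergence. By Pinsker's inequality and (\ref{eq:gamma}), the two laws of the retained samples are at total variation distance at most $1/4$.

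The rest of the data is the sum over the other $n-m$ samples, which is independent of the retained ones. Since the means agree, Proposition \ref{prop:sum}(b) bounds the distance between its two laws by $Cr^2\gamma=o(1)$. This is where $n$ drops out of the problem.

It follows that the laws $P_+,P_-$ of the data given $\sigma_A=+1$ and $\sigma_A=-1$ are at distance at most $1/2$. Hence
\[
\E\,\Var(\sigma_A\,|\,\text{data})=\sum\frac{2P_+P_-}{P_++P_-}\ge\sum\min(P_+,P_-)\ge\frac12\,,
\]
where the sums run over the values of the data. Let $\bS=\E\,\Cov(\bsig\,|\,\text{data})$. We have shown that $\tr\,\bS\ge r/2$, and $\bS\preceq\Cov(\bsig)=\id$. By (\ref{eq:sv}), the Bayes risk for estimating $\bM\bsig$ is
\[
\tr(\bM^{\sT}\bM\bS)\ge c\,\tr(\bP\bS)\ge c\,\big(\tr\,\bS-\tr(\id-\bP)\big)\ge cr\,.
\]
By (\ref{eq:gamma}) and (\ref{eq:xi}), every estimator of $\bxi(\bsig)$, efficient or not, has mean squared error at least $cr/m$.

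\medskip
\noindent{\bf Step 4: transfer to the real experiment.}
Given a circuit $\hth$ of size $L^{K'}$, apply the following efficient procedure to $(\bsig,\key,\bY_1,\dots,\bY_J)$, with $J$ a large enough polynomial.
\begin{enumerate}
\item Compute $G$ and $\bth^0$, and apply $\Sim$ independently to each $\bY_\ell$.
\item Use the first half of the samples to compute a point $\hxi\in\mathcal B$, as described below.
\item Accept each sample $\bX$ of the second half with probability $e^{\<\hxi,\bPhi(\bX)\>-1}\in[e^{-2},1]$. Form the data (\ref{eq:data}) from the first $n$ accepted samples.
\item Run $\hth$, project $\hth-\bth^0$ onto $\mathcal B$, and output the squared distance from the result to $\hxi$.
\end{enumerate}
Item 3 fails only with negligible probability, and the output lies in $[0,1]$.

For item 2, note that in the ideal experiment
\[
\nabla\Lambda_{\bsig}(\bxi)=\frac{\E\{\bPhi\,e^{\<\bxi,\bPhi\>}\}}{\E\{e^{\<\bxi,\bPhi\>}\}}-\E\Big\{\frac{\bPhi}{1+\gamma\<\bsig,\bchi\>}\Big\}\,,
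\]
with expectations under the sampling law $Q_{\bsig,\mathbf 0}$. For $\bxi\in\mathcal B$ all these variables have bounded entries, so fresh samples give the gradient to any inverse polynomial accuracy. We run projected gradient descent on $\mathcal B$ with these estimates. With step size $1/(Cr)$, the exact iteration contracts by a factor $1-c/r^2$. Thus polynomially many samples and steps give $\|\hxi-\bxi(\bsig)\|_2\le n^{-3}$ with probability at least $1-n^{-3}$. In the real experiment we run the same computation, and use only that $\hxi\in\mathcal B$.

In the ideal experiment, the $n$ accepted samples have law $Q_{\bsig,\hxi}$. Replacing $\hxi$ by $\bxi(\bsig)$ changes the expected output by $O(\sqrt r\,n^{-2})=o(r/m)$. By Step 3, the expected output is at least $cr/m$. Since $r/m$ is inverse polynomial in $L$, Proposition \ref{prop:hidden} gives the same bound in the real experiment, with $c$ halved.

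In the real experiment, condition on $(\key,\hxi)$. By {\sf E2}, the accepted samples are within negligible distance of $n$ independent samples from $\mu_{G,\bth}$, where $\bth=\bth^0+\hxi$. This parameter belongs to $\Theta$ when $B_0$ and $L$ are large. The projection in item 4 can only decrease the error. Therefore $(*)$ holds, with the law of $(G,\bth^0+\hxi)$ in the real experiment as the prior.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
Consider Boolean formulas $\varphi$ of description length $L$ with at most one satisfying assignment. For every $K''$ and infinitely many $L$, there is a distribution on them under which every circuit of size $L^{K''}$ errs on satisfiability with probability at least $1/3$. Otherwise the minimax theorem and a majority vote would give polynomial-size circuits that are correct on all such formulas. This would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$ by \cite{VV86}.

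Let $r^{11}\le m\le n\le L^{K'}$, and choose $w=2^{-\nu}$ with $1/(200m)<w\le1/(100m)$. Take $\key=\varphi$ and $\bu=(j,y,y')\in\{0,1\}^\nu\times\{0,1\}^L\times\{0,1\}^{dL}$. Let $\sC$ accept the union of
\[
S_0=\{j\ne0,\ y=0,\ y'=0\}\qquad\text{and}\qquad S_1=\{j=0,\ \varphi(y)=1,\ \bs=(1,\dots,1)\}\,,
\]
where $\varphi(y)=1$ includes the requirement that unused bits of $y$ vanish. This circuit has size at most $L^{c_0}$ for an absolute constant $c_0$. Let $Q$ and $Q'$ be the laws of $\Sim(\bY)$ for $\bY$ uniform on $S_0$ and on $S_1$. The law $Q$ can be sampled efficiently from $\varphi$.

If $\varphi$ is unsatisfiable, take $\bth=\bth^0$. By {\sf E2}, $\mu_{G,\bth}$ is negligibly close to $Q$.

If $\varphi$ is satisfiable, then $\mu_{G,\bth^0}$ is negligibly close to $P=(1-w)Q+wQ'$. By {\sf E4}, the spin $X_{i(A)}$ has mean $0$ under $Q$ and mean at least $c$ under $Q'$. Thus $cw\le\|\E_P\bPhi-\E_Q\bPhi\|_2\le Cw\sqrt r$. The Hessian bounds of Step 2 apply to $P$ as well. They give $\bxi\in\mathcal B$ with
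\[
\Delta:=cw/r\le\|\bxi\|_2\le Cwr^{3/2}\,,
\]
such that the tilt $P_{\bxi}$ of $P$ by $e^{\<\bxi,\bPhi\>}$ has the same mean of $\bPhi$ as $Q$. Take $\bth=\bth^0+\bxi$. We can write $P_{\bxi}=(1-w')Q_{\bxi}+w'Q'_{\bxi}$, where $w'\le2w$ and $\mathrm dQ_{\bxi}/\mathrm dQ=1+O(wr^2)$. The laws of the retained samples under $P_{\bxi}$ and $Q$ are therefore at distance at most $2mw+O(\sqrt m\,wr^2)\le1/50+o(1)$. By Proposition \ref{prop:sum}(b), the laws of the remaining sum are at distance $O(wr^4)=o(1)$.

In both cases, data drawn from $Q$ are within distance $1/10$ of data drawn from $\mu_{G,\bth}$. Run a circuit $\hth$ of size $L^{K'}$ on data from $Q$, and declare $\varphi$ satisfiable if $\|\hth-\bth^0\|_2>\Delta/2$. This procedure has size $L^{K''}$ for some constant $K''$. Draw $\varphi$ from the corresponding hard distribution. If the Bayes risk of $\hth$ were below $\Delta^2/40$, Markov's inequality would bound the error probability by $1/5+o(1)$, a contradiction.

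Hence, for infinitely many $L$, statement $(*)$ holds with $c/(m^2r^2)$ in place of $cr/m$. Combine blocks as before, now with $L=\lfloor p^{\min(\delta,1)\min(\eps,1)/(11d)}\rfloor$. Every large $L$ arises from some even $p$. The risk is then at least $cp/(m^2r^3)\ge p\,m^{-2-\eps}$.
\end{proof}

\section{The hard instances}\label{sec:construction}

\subsection{Sets with a hidden bias}

We use the commitments and proofs of Groth and Sahai \cite{GS12}. Beyond their usual properties, we need that every true statement has the same number of accepted proofs, and that the honest prover samples uniformly from them. We therefore give the construction in full.

\begin{proof}[Proof of Proposition \ref{prop:hidden}]
SXDH implies that one-way functions exist. Hence there is a pseudorandom function $F_\kappa:\{0,1\}^L\to\{\pm1\}$ with a seed $\kappa$ of polynomial length \cite{GGM86,HILL99}. Set $\sigma_A=F_\kappa(A)$. Let $\sR(\kappa,\bs,\omega)$ be a circuit of NAND gates that accepts exactly when $\omega$ is the encoding of a pair $(A,j)$ with
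\[
A\in[L]^d\,,\qquad 1\le j\le2^\nu+\sigma_As_A\,.
\]
For given $\kappa$ and $\bs$, the number of accepted $\omega$ is $r2^\nu(1+\gamma\<\bsig,\bchi(\bs)\>)$. So a uniformly random accepted pair $(\bs,\omega)$ has $\bs\sim w_{\bsig}$. Given $\kappa$, such a pair is easy to draw by rejection.

\medskip
\noindent{\bf Equations.} Introduce variables $z_i,z_i'\in\F_q$ for each wire $i\ge1$ of $\sR$, and set $z_0=z_0'=1$. Impose $z_i=z_i'$ for each wire, $z_iz_i'=z_i$ for each input, and $z_l=1-z_iz_j'$ for each gate. Require also that the output equal $1$ and that the label inputs encode $\bs$. Using $z_0$ and $z_0'$, each equation takes the form
\begin{align}
\sum_{i,j}\Gamma_{ij}z_iz_j'=0\,,\label{eq:bilinear}
\end{align}
with coefficients computable from $\bs$. Once the seed variables are set to $\kappa$, the solutions are in bijection with the accepted $\omega$.

\medskip
\noindent{\bf The set.} Draw $x,y,x',y'\in\F_q$ uniformly and define vectors in $\F_q^2$ by
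\[
g_*=(1,x)\,,\quad g=y\,g_*+(0,\iota)\,,\qquad h_*=(1,x')\,,\quad h=y'h_*+(0,\iota)\,.
\]
We call $\iota=1$ the \emph{binding} mode and $\iota=0$ the \emph{hiding} mode. The commitments to $z_i$ and $z_i'$ are
\[
c_i=z_i\,g+\rho_i\,g_*\,,\qquad c_i'=z_i'\,h+\rho_i'\,h_*\,,
\]
where $\rho_0=\rho_0'=0$ and the other $\rho_i,\rho_i'$ are uniform in $\F_q$. The vectors $g,g_*,c_i$, and $\pi$ below, are always represented by their images in $\GG_1^2$. Likewise $h,h_*,c_i',\pi'$ are represented in $\GG_2^2$.

The $\key$ consists of the groups, the vectors $g,g_*,h,h_*$, and the commitments to the bits of a uniform seed $\kappa$. The input $\bu$ consists of a pair $(c_i,c_i')$ for every other wire and a pair $(\pi,\pi')$ for every equation. The circuit $\sC$ checks that all encodings are valid and that, for each equation,
\begin{align}
\sum_{i,j}\Gamma_{ij}\,c_i\otimes c_j'=\pi\otimes h_*+g_*\otimes\pi'\,.\label{eq:verify}
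\end{align}
The bilinear map allows this to be done in polynomial time. For fixed $d$ and large $L$, the size of $\sC$ is at most $L^{c_0}$ with $c_0$ independent of $d$. We may therefore take $d=2c_0+1$.

The right-hand side of (\ref{eq:verify}) is a linear function of $(\pi,\pi')$, whose kernel is spanned by $(g_*,-h_*)$. So (\ref{eq:verify}) has either no solution or exactly $q$. If the committed values satisfy (\ref{eq:bilinear}), then in either mode the solutions are
\begin{align}
\pi=\sum_{i,j}\Gamma_{ij}\rho_j'\,c_i+t\,g_*\,,\qquad \pi'=\sum_{i,j}\Gamma_{ij}\rho_iz_j'\,h-t\,h_*\,,\qquad t\in\F_q\,.\label{eq:proofs}
\end{align}
The \emph{honest sampler} draws a uniform accepted pair $(\bs,\omega)$, commits afresh to all wires other than the seed, and uses (\ref{eq:proofs}) with an independent uniform $t$ for each equation. It needs $g,g_*,h,h_*$ only as group elements.

\medskip
\noindent{\bf The real experiment} runs the honest sampler in binding mode. Here $(g,g_*)$ and $(h,h_*)$ are bases of $\F_q^2$, so every list of commitments determines unique values $z_i,z_i',\rho_i,\rho_i'$. The coefficient of $g\otimes h$ is $\sum\Gamma_{ij}z_iz_j'$ on the left of (\ref{eq:verify}), and zero on the right. Therefore a list of commitments extends to an element of $S_{\key}$ exactly when its values solve all the equations. It then extends in $q$ ways per equation. Thus the random choices of the honest sampler are in bijection with $S_{\key}$, and its output is uniform on this set.

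\medskip
\noindent{\bf The ideal experiment} is reached in three steps. First, switch to hiding mode. This is indistinguishable by SXDH, because for either value of $\iota$ the second coordinates of $g$ and $h$ are indistinguishable from uniform.

In hiding mode, commitments are uniform on the lines spanned by $g_*$ and $h_*$, whatever the committed values. Each pair $(\pi,\pi')$ is uniform among the solutions of (\ref{eq:verify}). So $\key$ is independent of $\kappa$, and the law of $\bu$ given everything drawn before it depends only on $(\key,\bs)$. As the second step, we may therefore commit to the all-zero seed in $\key$, draw $\bs\sim w_{\bsig}$, and produce $\bu$ from any $\omega$ with $j=1$, which is always accepted. This does not change the joint law.

Now $\kappa$ is used only through the $r$ values $\sigma_A=F_\kappa(A)$. As the third step, replace them by independent uniform signs. This is indistinguishable because $F$ is pseudorandom and $r$ is polynomial in $L$.
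\end{proof}

\subsection{From noisy networks to Ising models}

A \emph{network} consists of nodes joined by wires. Each end of a wire carries a sign, and a node may carry one further sign, called its \emph{output}. Each node $v$ has a nonnegative, nonzero function $\phi_v$ of the signs at $v$, taken from a fixed finite list. A wire is \emph{flipped} if its two ends disagree. A configuration $\by$ of all the signs has probability proportional to
\begin{align}
\prod_v\phi_v(\by)\;\cdot\;\eta^{\#\{\text{flipped wires}\}}(1-\eta)^{\#\{\text{other wires}\}}\,.\label{eq:network}
\end{align}
We need to represent such networks exactly, with a bounded number of spins per node. Approximation errors would accumulate over the network, and larger gadgets would lose the rate $p/m$. The following lemma, proved in Appendix \ref{app:gadget}, is the only place where $\beta>\beta_c$ is used.

\begin{lemma}\label{lem:gadget}
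Let $\beta>\beta_c$. There is $b\in(0,1)$ with the following property. Let $\phi:\{\pm1\}^t\to[0,\infty)$ be nonzero and let $t'\le t$ be even. Then there is a simple graph with fields and with $t$ terminal vertices, in which the first $t'$ terminals have degree $k-1$ and all other vertices have degree $k$, such that the Ising marginal of the terminals is proportional to
\[
\sum_{\by\in\{\pm1\}^t}\phi(\by)\prod_{j=1}^t(1+b\,y_jx_j)\,.
\]
\end{lemma}

\begin{lemma}\label{lem:network}
Let $\beta>\beta_c$. There are arbitrarily small $\eta>0$ for which the following holds. Every network can be efficiently converted into a simple $k$-regular graph $G$ with bounded fields $\bth^0$ and boundedly many spins per node. The law $\mu_{G,\bth^0}$ is obtained by drawing $\by$ from (\ref{eq:network}) and then drawing $\bX$ from an efficient kernel. Under this kernel, for every $\by$:
\begin{enumerate}
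\item[(a)] the law of $\bX$ is diffuse;
\item[(b)] each output is reproduced by one spin, multiplied by an independent sign of mean $b$;
\item[(c)] the joint law of the spins of a node $v$ and their neighbors in $G$ depends only on the output of $v$ and on the two ends of each wire at $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an even integer $\ell$. Replace each wire argument of $\phi_v$ by $\ell$ copies, setting the function to zero unless they agree. At one end of each wire, reverse the sign of these copies. Apply Lemma \ref{lem:gadget} to the resulting functions, giving degree $k-1$ to the wire terminals. Only finitely many gadgets are needed. For each wire, join the two groups of $\ell$ terminals by a matching. The resulting graph is simple and $k$-regular.

Consider the joint weight on $(\by,\bx)$ given by
\[
\prod_v\phi_v(\by)\prod_{\text{terminals}}(1\pm b\,yx)\prod_{\text{matching edges}}e^{-\beta xx'}\prod_vP_v(\text{interior spins}\,|\,\text{terminals})\,.
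\]
Here $y$ is the sign attached to the terminal, the minus sign is used at reversed ends, and $P_v$ is the Ising law of the gadget. Summing over $\by$ gives $\mu_{G,\bth^0}$, up to a constant. Summing over $\bx$ gives $\prod_v\phi_v$ times a factor proportional to $(1+b^2\tanh(\beta)\,yy')^\ell$ for each wire with ends $y,y'$. This is (\ref{eq:network}), with $\eta\to0$ as $\ell\to\infty$.

Given $\by$, the matched pairs of terminals and the output terminals are mutually independent. Given the terminals, the interiors of the gadgets are independent. This describes an efficient kernel and proves (b) and (c). Each spin appears in boundedly many factors, all bounded above and below, which proves (a).
\end{proof}

\subsection{From circuits to noisy networks}

\begin{proof}[Proof of Proposition \ref{prop:embed}]
Let $W=100L^{c_0}$. Fix a large odd constant $D$ and a $D$-regular graph $H$ on $[W]$ whose nontrivial eigenvalues are at most $D/16$ in absolute value. Such graphs exist for all large even $W$ \cite{Fri08}. The expander mixing lemma \cite{HLW06} gives two properties.
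\begin{enumerate}
\item[{\sf H1.}] If $|U|\le W/4$, at most $|U|/16$ vertices have a majority of their neighbors in $U$.
\item[{\sf H2.}] If $W/8\le|U|\le W/2$, at least $W$ edges leave $U$.
\end{enumerate}
We take $\eta$ in Lemma \ref{lem:network} small in terms of $D$.

\medskip
\noindent{\bf The network.} Rewrite $\sC$ with fan-in and fan-out at most two, treating the bits of $\key$ as constant gates and coding acceptance as $+1$. Each input or gate is represented by a \emph{bundle} of $W$ nodes.

In an input bundle, the nodes are wired along $H$, and each node forces all its signs to be equal. In a gate bundle, node $i$ receives a wire from every $H$-neighbor of $i$ in each of the bundles feeding the gate. It takes the majority of the signs received from each bundle, applies the gate, and places the result on its outgoing wires. Its function $\phi$ is the indicator of this rule. A \emph{cable} is a chain of bundles of identity gates, which we call its layers.

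Attach to the output bundle of $\sC$ a \emph{final cable} with $W$ layers. For each node in its last layer, multiply $\phi$ by $e^{y/10}$, where $y$ is the value computed by the node. We call these factors the \emph{reward}, and the part built so far the \emph{core}. It has $O(L^{2c_0})=o(r)$ nodes.

Next, attach to the input bundle of each label a cable with $\lceil2L^{d-1}/W\rceil$ layers. In each of these cables we will select $L^{d-1}$ nodes, called \emph{taps}. For each $A=(i_1,\dots,i_d)$ add a \emph{parity node}. It receives a wire from one tap of each label $s_{j,i_j}$, and its output is the product of the received signs. Each tap is used once. The whole network has $O(r)$ nodes, and its wiring does not depend on $\key$. Let $(G,\bth^0)$ be given by Lemma \ref{lem:network}.

\medskip
\noindent{\bf The law without the reward.} Without the reward, (\ref{eq:network}) describes a forward computation. The input bundles are independent zero-field ferromagnets on $H$, and all other wires are flipped independently with probability $\eta$. Define the value of an input bundle as its majority sign, with ties broken by the first node. By symmetry, this value is uniform and independent of the set of nodes that disagree with it. Let the \emph{noise} consist of these sets and of the flips of the other wires, and let $\Pi_0$ be its law. A configuration is thus specified by a uniform input $(\bs,\bu)$ and independent noise.

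Call a node \emph{wrong} if it disagrees with the noiseless value of its bundle. Call a node of a gate bundle \emph{hit} if one of its incoming wires is flipped. Nodes are hit independently, with probability at most $2D\eta$. Let $\mathcal E_1$ be the event that every input bundle has at most $W/8$ wrong nodes and every gate bundle has at most $W/16$ hit nodes. By {\sf H2}, an input bundle violates this with probability at most $2^W(\eta/(1-\eta))^W$. A gate bundle violates it with probability at most $2^W(2D\eta)^{W/16}$. Both are at most $e^{-W}$.

On $\mathcal E_1$, for every input, every bundle has at most $W/8$ wrong nodes. Indeed, by induction and {\sf H1}, a gate bundle has at most $2\cdot W/128+W/16$ of them.

\medskip
\noindent{\bf The final cable forgets its initial errors.} Let $U_t$ be the set of wrong nodes in layer $t$ of the final cable, where layer $0$ is the output bundle of $\sC$. Since majority is an odd function, $U_{t+1}$ is determined by $U_t$ and the flips. Let $U_t^\circ$ be the sequence obtained from the same flips starting from $U_0^\circ=\emptyset$. It does not depend on the input or on $\key$. On $\mathcal E_1$ we also have $|U^\circ_t|\le W/8$.

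Suppose that $\mathcal E_1$ holds and $U_W\ne U_W^\circ$. Tracing the disagreement backwards gives a path from layer $W$ to layer $0$ inside $\bigcup_t(U_t\cup U_t^\circ)$. Let $\mathcal C$ be the connected component of this union that contains the path, and let $N=|\mathcal C|>W$. A node of $\mathcal C$ outside layer $0$ that is not hit has a majority of its predecessors in $\mathcal C$. Applying {\sf H1} layer by layer, there are at most $N/16$ such nodes. Layer $0$ contains at most $N/8$ nodes of $\mathcal C$. So at least $N/2$ nodes of $\mathcal C$ in layers $1,\dots,W$ are hit.

Let $\mathcal E_2$ be the event that no connected set of size $N>W$ meeting layer $W$ has $N/2$ or more hit nodes. The cable has maximum degree $2D$, so there are at most $W(2eD)^N$ such sets of size $N$. Therefore
\[
\Pi_0(\mathcal E_2^c)\le\sum_{N>W}W(2eD)^N2^N(2D\eta)^{N/2}\le e^{-W}\,.
\]
The event $\mathcal E=\mathcal E_1\cap\mathcal E_2$ depends only on the noise, and $\Pi_0(\mathcal E^c)\le Cre^{-W}$. On $\mathcal E$ we have $U_W=U_W^\circ$ for every input.

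\medskip
\noindent{\bf The effect of the reward.} Let $\lambda=\exp\{(W-2|U_W^\circ|)/10\}$, and let $\Pi$ be the law proportional to $\lambda\,\Pi_0$. This changes only the law of the flips in the final cable. Define $\Sim(\bs,\bu)$ by drawing the noise from $\Pi$, evaluating the network on the input $(\bs,\bu)$, and applying the kernel of Lemma \ref{lem:network}. Since $\Pi$ depends on neither $\key$ nor the input, the noise can be supplied as the random string of the circuit. This gives {\sf E1}, and Lemma \ref{lem:network}(a) gives {\sf E3}.

On $\mathcal E$, the reward equals $\lambda\ge e^{3W/40}$ for accepted inputs and $1/\lambda$ for rejected ones. It never exceeds $e^{W/10}$. Compare the two measures $\Pi_0\cdot(\text{reward})$ and $\Pi_0\cdot\lambda\,\mathbf 1_{S_{\key}}$ on pairs (input, noise), with counting measure on the inputs. They agree on $S_{\key}\times\mathcal E$, where their mass is at least $1/2$. There are at most $2^{W/100}$ inputs, so elsewhere each has mass at most
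\[
2^{W/100}\big(e^{-3W/40}+Cre^{-9W/10}\big)\le e^{-W/20}\,.
\]
After normalization, the first is the law of the network. The second is the law of a uniform element of $S_{\key}$ with independent noise from $\Pi$. This proves {\sf E2}.

\medskip
\noindent{\bf The parities.} Every sign in the cable of a label equals the label times a function of the noise. Under $\Pi$, the noise in different label cables and their input bundles is independent and has its original law. Each layer has at most $W/6$ wrong nodes in expectation. So at least half of its nodes are wrong with probability at most $1/3$, and we choose the taps among these. This choice does not depend on $\key$.

Let $i(A)$ be the spin that reproduces the output of parity node $A$. Then $X_{i(A)}=s_A\zeta_A$, where the law of $(\zeta_A)$ does not depend on the input and $\E\zeta_A\ge b\,((1-2\eta)/3)^d$. This is {\sf E4}.

Finally, assign each coordinate of $\bPhi$ to a node containing one of its spins. Put it in $\cJ_{\rm core}$, $\cJ_0$ or $\cJ_A$ according to whether this node lies in the core, lies in a label cable, or is parity node $A$. Lemma \ref{lem:network}(c) gives {\sf E5}.
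\end{proof}

\section{Discussion and related literature}\label{sec:discussion}

The closest results are those of Montanari \cite{Mon15} and Bresler, Gamarnik and Shah \cite{BGS14}. Related reductions appear in \cite{RK13,SV14}. They use convex duality to turn an algorithm that inverts the moment map into an algorithm for approximate counting. The hardness threshold $\beta_c$ for $m=0$ is from \cite{Mon15}. Our argument does not pass through the partition function. It allows the estimator any polynomial number of samples, and it determines the order of the optimal error.

Jayakumar, Shukla, Vuffray, Lokhov and Misra \cite{JSVLM26} study a different intermediate regime between statistics and samples. They show that moments of order $O(\text{width}+\log(1/\text{accuracy}))$ suffice to learn an Ising model efficiently. In our setting too, a richer summary is a better remedy than a subsample. For unknown fields, the pseudo-likelihood of Appendix \ref{app:simple} depends only on $\bT$ and on the histogram of the neighbor sum at each vertex. These $O(p)$ counts, computed from all $n$ samples, give risk $O(p/n)$ in polynomial time at every $\beta$.

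Combining individual records with summaries of a larger dataset is an established statistical practice \cite{IL94,CCMC16}. Starting Markov chains from the data is the basis of contrastive divergence \cite{Hin02}, and it provably helps when there are few slow modes \cite{KLV24}. Theorem \ref{thm:main} limits what any polynomial-time combination of these ideas can achieve in the worst case. Hardness in the presence of samples has been studied for the different task of generating new samples, by De, Diakonikolas and Servedio \cite{DDS12} and, for Ising models, by Risteski and Vuong \cite{RV26}.

Several of our tools are borrowed. The commitments, the verification equation and the two modes are those of \cite{GS12}. The phase gadgets originate with Sly \cite{Sly10} and were extended in \cite{SS14,GSV16,CGG16}. The use of one hidden spin per configuration in Appendix \ref{app:gadget} is the familiar universality argument for Boltzmann machines \cite{LB08}. Bundles with majority restoration go back to von Neumann \cite{vN56}, with expanders introduced by Pippenger \cite{Pip85}. Fault-tolerant circuits were encoded in thermal states in \cite{CBB10}. The proof of Proposition \ref{prop:sum} combines Lindeberg's replacement method with the extraction of a Bernoulli part, and Step 3 is a form of Assouad's argument \cite{Tsy09}.

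The lower bounds are worst-case over graphs, require a large constant bound on the fields, and concern a subsample chosen without looking at the data. We do not know whether they hold on random regular graphs. We also do not know whether the sharp rate $p/m$ can be derived from a worst-case complexity assumption.

\appendix

\section{Simple properties of diffuse laws and Ising models}\label{app:simple}

\begin{proof}[Proof of Proposition \ref{prop:sum}]
Recode the spins as $0,1$, with features $x_i$ and, in the second example, $x_ix_j$. This is an invertible affine change of $\bPhi$. It changes the sup norm of the coefficients of a linear form by a bounded factor. Let $e_i,e_{ij}$ be the unit vectors of the feature space.

Fix a vertex $i$ and a configuration of its neighbors. A diffuse law has a mixture component of weight $2c_*^{k+1}$ in which the neighbors take this configuration and $x_i$ is a fair bit, independent of all other spins. If the neighbors are all $0$, this bit contributes $x_ie_i$ to $\bPhi$. In the second example, if only neighbor $j$ equals $1$, it contributes $x_i(e_i+e_{ij})$.

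(a) The variance of $\<\bv,\bPhi\>$ is therefore at least $cv_i^2$, and in the second example also at least $c(v_i+v_{ij})^2$. So it is at least $c\|\bv\|_\infty^2\ge(c/p)\|\bv\|_2^2$.

(b) We identify $P,P'$ with the laws of $\bPhi$. Let $S_\alpha$ be the shift of a measure by $e_\alpha$, and let $\nabla_\alpha=S_\alpha-1$. Let $R$ be the law of a sum of $N$ independent vectors, each with law $P$ or $P'$. The number $N'$ of summands drawn from the component above is binomial, with $\E(N'+1)^{-1/2}\le C(N+1)^{-1/2}$. A unit shift changes the law $\mathrm{Binom}(N',1/2)$ by at most $C(N'+1)^{-1/2}$ in $\ell_1$. Thus shifting $R$ by $e_i$, or by $e_i+e_{ij}$, changes it by at most $C(N+1)^{-1/2}$. By the triangle inequality, $\|\nabla_\alpha R\|_1\le C(N+1)^{-1/2}$ for every $\alpha$. Splitting the sum into two halves gives
\begin{align}
\|\nabla_\alpha\nabla_{\alpha'}R\|_1\le \frac{C}{N+1}\,.\label{eq:second}
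\end{align}

For a $0$--$1$ vector $\bz$, telescoping twice gives
\[
\prod_\alpha S_\alpha^{z_\alpha}=1+\sum_\alpha z_\alpha\nabla_\alpha+\sum_{\alpha<\alpha'}z_\alpha z_{\alpha'}\nabla_\alpha\nabla_{\alpha'}\prod_{\alpha''<\alpha}S_{\alpha''}^{z_{\alpha''}}\,.
\]
Integrate over $\bz$ against $P-P'$. The first two terms vanish, because the masses and the means agree. If $R$ has $N-1$ summands, (\ref{eq:second}) then yields $\|(P-P')*R\|_1\le Cp^2\|P-P'\|_1/N$. Replacing the summands one at a time writes $P^{*N}-P'^{*N}$ as a sum of $N$ terms of this form.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
(a) Restrict $\bth$ to $\{\pm1/(4\sqrt n)\}^p$. Since $\Var(X_i)\le1$, two parameters that differ in one coordinate have Kullback--Leibler divergence at most $1/(8n)$ per sample. Assouad's lemma \cite{Tsy09} gives the bound, even for $m=n$.

(b) We first recall from \cite{Mon15} why $\Cov_{\bth}(\bX)\succeq c\,\id$ on $\Theta$. Given $\bv$, some class of a proper $(k+1)$-coloring carries a fraction at least $1/(k+1)$ of $\|\bv\|_2^2$. Given the other spins, the spins in this class are independent, with variances bounded below.

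Hence $\bth\mapsto\<\bth,\bT/n\>-\log Z_G(\bth)$ is $c$-strongly concave on $\Theta$. Its maximizer over $\Theta$ satisfies $\|\hth-\bth\|_2\le C\|\bT/n-\E_{\bth}\bX\|_2$, and so has risk at most $Cp/n$.

Glauber dynamics with bounded fields mixes in polynomial time for $\beta<\beta_c$ \cite{CE22}, and also for $\beta=\beta_c$ \cite[Theorem 1.2 and the paragraph following it]{CCYZ24}. The gradient can then be estimated to any inverse polynomial accuracy. Projected gradient ascent finds the maximizer to within $1/n$, with probability at least $1-1/n$, in polynomial time. This adds $O(p/n)$ to the risk.

(c) We use the pseudo-likelihood of Besag \cite{Bes75}. Let $N_{\ell,i}$ be the sum of the spins adjacent to $i$ in sample $\ell$. Let $\hat\theta_i$ maximize
\[
\frac1m\sum_{\ell=1}^m\big\{tX_{\ell,i}-\log\cosh(t-\beta N_{\ell,i})\big\}
\]
over $t\in[-B,B]$. The second derivative is at most $-\cosh^{-2}(B+\beta k)$. The first derivative at $\theta_i$ is an average of $m$ independent, bounded, centered variables. Hence $\E(\hat\theta_i-\theta_i)^2\le C/m$. Bisection computes $\hat\theta_i$ to within $1/m$.
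\end{proof}

\section{Proof of Lemma \ref{lem:gadget}}\label{app:gadget}

We use the following form of the phase gadget, from \cite[Lemma 9 and Definitions 6, 7]{CGG16}. The two terminal biases in that statement are opposite here, by spin-flip symmetry.
\begin{quote}
For $\beta>\beta_c$ there is $a\in(0,1)$ such that the following holds. For all $N$ and $\eps>0$ there is a graph of maximum degree at most $k$, with $2N$ terminals of degree at most $k-1$. The terminals have signs $e_j$, with $N$ of each sign. At zero field, their joint law is pointwise within a factor $1\pm\eps$ of
$\frac12\sum_{s=\pm1}\prod_j\frac{1+a\,e_js\,x_j}{2}$.
\end{quote}
We call $s$ the phase. We first realize all functions near the target approximately, and then use a fixed point to realize the target exactly.

Set $b=a/2$. The linear map $(\mathcal N\psi)(\bx)=\sum_{\bs}\psi(\bs)\prod_{j}(1+as_jx_j)$ on functions on $\{\pm1\}^t$ is invertible. The target is proportional to $\mathcal N\psi_0$, where
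\[
\psi_0(\bs)=\sum_{\by}\phi(\by)\prod_j(1+y_js_j/2)>0\,.
\]
Rescale $\phi$ so that $\psi_0\ge3$, and let $\mathcal K=\{\psi:\|\psi-\psi_0\|_\infty\le1\}$. We will construct one graph, with fields depending continuously on $\psi\in\mathcal K$. Its terminal marginal will be proportional to $\mathcal N\Psi(\psi)$, where $\Psi$ is continuous and $\|\Psi(\psi)-\psi\|_\infty\le1$. Then $\psi\mapsto\psi_0+\psi-\Psi(\psi)$ maps $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(\psi)=\psi_0$. This proves the lemma.

\medskip
\noindent{\bf Ideal gadgets.} Take $t+2^t$ phase gadgets, with phases $s_1,\dots,s_t$ and $u_{\bz}$ for $\bz\in\{\pm1\}^t$. Suppose first that $\eps=0$. An edge between terminals of signs $e,e'$ in gadgets with phases $s,u$ contributes a factor proportional to $1-a^2\tanh(\beta)\,ee'su$. Using many such edges, we create the interaction $\exp(Jz_js_ju_{\bz})$ for every $j$ and $\bz$, with $J$ as large as we wish.

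A field $h$ on a positive terminal contributes $\cosh(h)(1+au\tanh h)$. Using enough terminals, we can therefore put on $u_{\bz}$ any field $g_{\bz}$ from a prescribed bounded interval, with $h$ continuous in $g_{\bz}$. Choose $2g_{\bz}=\log(\psi(\bz)-1)-2Jt$. Since $\sum_{\bz}\bz=\mathbf 0$, summing over the $u_{\bz}$ gives $\bs$ the weight
\[
\prod_{\bz}2\cosh\big(J\<\bz,\bs\>+g_{\bz}\big)=e^{-\sum_{\bz}g_{\bz}}\prod_{\bz}\Big(1+(\psi(\bz)-1)\,e^{-4J\,\mathrm{dist}(\bz,\bs)}\Big)\,,
\]
where $\mathrm{dist}$ is Hamming distance. As $J\to\infty$, the last product converges to $\psi(\bs)$ uniformly on $\mathcal K$. Fix $J$ so that the error is at most $1/3$. This also fixes the number $N$ of terminals needed.

As terminal $j$ of the lemma, take an unused positive terminal of the gadget with phase $s_j$. The weight of these $t$ terminals is $\mathcal N$ applied to the product above, times a positive normalizing factor that is continuous in $\psi$.

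\medskip
\noindent{\bf Actual gadgets.} For $\eps>0$, the terminal weight changes by a factor $(1\pm\eps)^{t+2^t}$. Define $\Psi(\psi)$ by dividing by the same normalizing factor and applying $\mathcal N^{-1}$. It is continuous, and for small $\eps$ it satisfies $\|\Psi(\psi)-\psi\|_\infty\le2/3$.

\medskip
\noindent{\bf Degrees.} Some vertices still have less than their required degree. Attach each missing half-edge to a distinct vertex of degree $k-1$ in an auxiliary graph whose other vertices have degree $k$. If the number of missing half-edges is even, use disjoint copies of $K_{k+1}$ minus an edge. If it is odd, then $k$ is odd, because $t'$ is even. In that case add one copy of $K_{k+2}$ with a two-edge path and a perfect matching of the remaining vertices removed.

Put a field $h$ on every auxiliary vertex, and add $\beta$ to the field of an old vertex for each new edge at it. Divide the weight by that of the all-plus configuration of the auxiliary graph. As $h\to\infty$, the effect on the weight of any configuration of the old vertices tends to $1$, uniformly in $\psi$. For large $h$, the resulting map $\Psi$ satisfies $\|\Psi(\psi)-\psi\|_\infty\le1$. \qed

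\end{document}
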